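# Operator-Weighted Mann Iterations and a Family of Variable Exponent Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear operators $B$ can serve as the weight in the iteration $x_{n+1}=\delta Bx_n+(I-\delta B)T_nx_n$ in a real Banach space. Call $B$ admissible if, for every $\delta$ in some positive sequence tending to zero, the iteration is bounded for all cyclically used finite families of nonexpansive mappings with a common fixed point. Suppose that the finite-dimensional invariant subspaces of $B$ have dense union, as is automatic in finite dimension. We prove that $B$ is admissible if and only if its eigenvalues are nonnegative and the space is the sum of its eigenspaces with respect to one of an explicit family of norms. These norms are indexed by a measurable exponent $p(t)\in[1,\infty]$ on the interval spanned by the eigenvalues, and constant exponents give the $\ell_p$ sums. As applications, we obtain for such weights an $O(n^{-1/2})$ residual bound when the eigenvalues are bounded away from zero, and a strong convergence theorem for an anchored scheme when the space is uniformly convex and uniformly smooth.

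## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space. A mapping $T:X\to X$ is called nonexpansive when

$$\|Tx-Ty\|\le\|x-y\|,\quad\forall x,y\in X.\tag{1.1}$$

We write $F(T)$ for its set of fixed points. All operators below are linear and bounded.

The iteration of Mann [1] and Krasnosel'skii [2] with a constant weight $\delta\in(0,1)$ is

$$x_{n+1}=\delta x_n+(1-\delta)Tx_n,\quad\forall n\ge1.\tag{1.2}$$

In 1976, Ishikawa [3] proved that $x_n-Tx_n\to0$ in every Banach space, provided that $F(T)\neq\emptyset$. Later, Baillon and Bruck [4] found the rate $O(n^{-1/2})$, which Cominetti et al. [5] extended to variable scalar weights.

In 2011, Wang and Guo [6] replaced the scalar weight by an operator. In a Hilbert space, they considered the scheme

$$x_{n+1}=\epsilon_n\gamma f(x_n)+\delta_nBx_n+(I-\delta_nB-\epsilon_nA)W_nz_n,\quad\forall n\ge1,\tag{1.3}$$

where $f$ is a contraction, $A$ and $B$ are strongly positive, and $W_nz_n$ depends nonexpansively on $x_n$. They require the positivity coefficient of $B$ to exceed $2\|B\|+\|B\|^2$. That coefficient is at most $\|B\|$, so no operator meets the requirement.

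It is therefore natural to ask for which operators, and in which spaces, the step $\delta Bx+(I-\delta B)Tx$ behaves like a convex combination. For nonexpansive mappings $T_1,\dots,T_N$, extended periodically by $T_{n+N}=T_n$, consider

$$x_{n+1}=\delta Bx_n+(I-\delta B)T_nx_n,\quad\forall n\ge1.\tag{1.4}$$

We call $B$ *admissible* if there is a sequence of positive values of $\delta$, tending to zero, for each of which (1.4) is bounded for every $x_1$ and every finite family with a common fixed point.

Besides nonnegative scalars, two cases are familiar. A positive self-adjoint operator on a Hilbert space is handled by the norm $\langle(I-\delta B)^{-1}x,x\rangle^{1/2}$, as in variable metric methods (see [7]). A nonnegative diagonal operator on $\ell_p$ is handled by reweighting the coordinates, and the case $p=\infty$ is standard in asynchronous computation (see [8]). We know of no earlier necessary and sufficient condition.

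In this paper, we show that these cases belong to a much larger family. Let $\Delta=[m,M]$ and let $w:\Delta\to[0,1]$ be measurable. For a measurable set $E\subset\Delta$ and $b\in\Delta$, put

$$a_w(E,b)=\exp\Big(-\int_{E\triangle[m,b]}\frac{w(t)}{|t-b|}\,dt\Big)\in[0,1],\tag{1.5}$$

where $\triangle$ is the symmetric difference and $e^{-\infty}=0$. For a finitely supported function $x:\Delta\to\mathbb R$, define

$$\|x\|_w=\sup_E\sum_{b}a_{1-w}(E,b)\,|x(b)|.\tag{1.6}$$

This is a norm lying between the $\ell_\infty$ and $\ell_1$ norms. It is the $\ell_p$ norm when $w\equiv1/p$, so we regard $1/w(t)$ as a variable exponent. The exponent is attached to the gaps between the coordinates $b$, not to the coordinates themselves.

Our characterization applies under the following assumption:

**(H)** the union of the finite-dimensional $B$-invariant subspaces is dense in $X$.

This covers every operator in finite dimension, every operator annihilated by a nonzero polynomial, and every operator that is diagonal in a Schauder basis. Under (H), we prove that $B$ is admissible exactly when its eigenvalues are nonnegative and $X$ is the $\|\cdot\|_w$-sum of its eigenspaces for some $w$. We assume neither smoothness of the norm nor any compatibility between the norm and $B$.

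The proof combines Lozanovskii's factorization [9] with the Markov–Krein correspondence (see [10]). The differential equation behind it is the equation of Veronese webs studied by Zakharevich [11]; see Remark 3.5.

## 2. Preliminaries

For $x\neq0$, let $\partial\|x\|$ be the set of norm-one functionals $x^*$ with $\langle x,x^*\rangle=\|x\|$. We say that an equivalent norm $V$ is *adapted* to an operator $D$ if

$$\|y\|\le\|x\|\quad\Longrightarrow\quad V\big(Dx+(I-D)y\big)\le V(x).\tag{2.1}$$

**Lemma 2.1.** *Let $D$ be an operator on $X$.*

1. *An equivalent norm $V$ is adapted to $D$ if and only if $D+(I-D)T$ is $V$-nonexpansive for every nonexpansive $T$.*
2. *Adapted norms pass to finite-dimensional invariant subspaces, and to their quotients by invariant subspaces.*
3. *If $\|D\|<1/2$ and no norm is adapted to $D$, then there are linear nonexpansive mappings $T_1,\dots,T_N$ and $x_1\ne0$ such that the cyclic iteration $x_{n+1}=Dx_n+(I-D)T_nx_n$ satisfies $x_{kN+1}=2^kx_1$ for all $k$.*

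*Proof.* If $\|y\|\le\|x\|$, the Hahn–Banach theorem gives an operator $L$ with $\|L\|\le1$ and $Lx=y$. This yields (1).

In (2), only quotients need an argument. Given classes with $\|\bar y\|\le\|\bar x\|$, choose representatives with $V(x)=V(\bar x)$ and $\|y\|=\|\bar y\|$. Then $\|y\|\le\|x\|$, and (2.1) applies.

For (3), consider all finite products $P$, including the identity, of operators $D+(I-D)L$ with $\|L\|\le1$. If they were uniformly bounded, the Rota–Strang norm [12] $V(x)=\sup_P\|Px\|$ would be adapted. Hence there are a unit vector $x_1$ and a product $P$ such that $z=Px_1$ satisfies $(1-2\|D\|)\|z\|\ge2$. The vector $y=(I-D)^{-1}(2x_1-Dz)$ has $\|y\|\le\|z\|$, so one more factor sends $z$ to $2x_1$. ∎

Suppose that $V$ is adapted to $D$, that $\|D\|<1$, and that $x\neq0$. If $v^*\in\partial V(x)$, then (2.1) gives $\langle(I-D)(y-x),v^*\rangle\le0$ whenever $\|y\|\le\|x\|$. Therefore

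$$(I-D)^*v^*\ \text{ is a positive multiple of an element of }\partial\|x\|.\tag{2.2}$$

**Lemma 2.2.** *Let $\dim X<\infty$, $\lambda>\|B\|$ and $R=(\lambda I-B)^{-1}$, and let $V$ be adapted to $B/\lambda$. If $x(t)$ is a locally Lipschitz curve in the unit sphere and $x^*(t)\in\partial\|x(t)\|$, then $\langle Rx,x^*\rangle>0$ and, almost everywhere,*

$$\langle\dot x,x^*\rangle=0,\qquad\frac d{dt}\log V(x)=\frac{\langle R\dot x,x^*\rangle}{\langle Rx,x^*\rangle}.\tag{2.3}$$

*Proof.* The convex cone $\mathbb R_+\partial V(x)=\{v^*:\langle x,v^*\rangle=V(x)V^*(v^*)\}$, where $V^*$ is the dual norm, has closed graph as a function of $x\neq0$. By (2.2), it contains $R^*\partial\|x\|$ wherever $\|\cdot\|$ is differentiable. In general, $\partial\|x\|$ is the closed convex hull of the limits of nearby gradients [13, Theorem 25.6], so the inclusion holds at every $x\ne0$. Thus $\langle Rx,x^*\rangle>0$ and

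$$v^*=V(x)R^*x^*/\langle Rx,x^*\rangle\in\partial V(x).$$

The function $\tau\mapsto V(x(\tau))-\langle x(\tau),v^*(t)\rangle$ is nonnegative and vanishes at $\tau=t$. Differentiating at $t$ gives the second identity. The first follows in the same way from the original norm. ∎

We shall use the following fact, which is seen by expanding in powers of $1/\lambda$:

**(U)** if $\nu$ is a finite signed measure with compact support and $\int(\lambda-t)^{-1}d\nu(t)=0$ for an unbounded set of $\lambda$, then $\nu=0$.

**Lemma 2.3.** *Let $\dim X=2$ and let $B$ be nonscalar. Suppose that $B/\lambda$ has an adapted norm for an unbounded set of $\lambda>\|B\|$. Then $B$ has two distinct real eigenvalues, and any two independent eigenvectors $e,f$ satisfy $\|e+tf\|\ge\|e\|$ for all $t\in\mathbb R$.*

*Proof.* Parametrize the unit sphere by the polar angle, so that $\det(x,\dot x)>0$ almost everywhere. Let $\chi$ be the characteristic polynomial of $B$ and let $\tau$ be its trace. In the basis $(x,\dot x)$, whose first coordinate functional is $x^*$, write

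$$B=\begin{pmatrix}\beta&q\\ r&\tau-\beta\end{pmatrix}.$$

Then $\beta=\langle Bx,x^*\rangle$, $qr=-\chi(\beta)$, and $r$ has the sign of $\det(x,Bx)$. Integrating (2.3) around the sphere, we get

$$\int_0^{2\pi}\frac{q}{\lambda-\tau+\beta}=0.$$

By (U), the integral of $q$ over $\{\beta\in J\}$ vanishes for every Borel set $J$. Consequently, if $\chi>0$ on $J$ and $\det(x,Bx)$ does not take both signs on $\{\beta\in J\}$, then $\{\beta\in J\}$ is a null set.

Suppose that $B$ does not have two distinct real eigenvalues. Then $\chi\ge0$, and the quadratic form $\det(x,Bx)$ is semidefinite, since it vanishes on at most one line. Hence $\chi(\beta)=0$ almost everywhere. It follows that $B=bI+S$ with $S\ne0=S^2$, and that $\langle Sx,x^*\rangle=0$ almost everywhere. If $Se\neq0$, this makes $t\mapsto\|e+tSe\|$ constant, which is impossible.

Now let $Be=be$ and $Bf=b'f$ with $b\neq b'$, and put $\varphi(t)=\|e+tf\|$. At $x=\pm(e+tf)/\varphi(t)$ we have

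$$\beta-b=(b'-b)\,t\varphi'(t)/\varphi(t).$$

Take for $J$ the open half-line with endpoint $b$ that does not contain $b'$. Then $\chi>0$ on $J$, and $\beta\in J$ means $t\varphi'(t)<0$. By convexity, all such $t$ have the same sign, so $\det(x,Bx)$ has one sign there. Thus $t\varphi'(t)\ge0$ almost everywhere, and $\varphi\ge\varphi(0)$. ∎

**Lemma 2.4** (see [10]). *For every measurable $\xi:\Delta\to[0,1]$, there is a probability measure $\sigma_\xi$ on $\Delta$ such that*

$$G_\xi(z):=\frac1{z-m}\exp\int_\Delta\frac{\xi(t)}{z-t}\,dt=\int_\Delta\frac{d\sigma_\xi(t)}{z-t},\quad z\notin\Delta.\tag{2.4}$$

*Its atoms are given by*

$$\sigma_\xi(\{b\})=\exp\Big(-\int_m^b\frac{1-\xi(t)}{b-t}\,dt-\int_b^M\frac{\xi(t)}{t-b}\,dt\Big).\tag{2.5}$$

*Proof.* For $\operatorname{Im}z>0$, the argument of $G_\xi(z)$ lies between $-\arg(z-M)$ and $-\arg(z-m)$. Also, $G_\xi$ is analytic off $\Delta$, it is real on $\mathbb R\setminus\Delta$, and $zG_\xi(z)\to1$ at infinity. The Nevanlinna representation gives (2.4). Next,

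$$(z-b)G_\xi(z)=\exp\Big(-\int_m^b\frac{1-\xi(t)}{z-t}\,dt+\int_b^M\frac{\xi(t)}{z-t}\,dt\Big).$$

Put $z=b+i\eta$, take absolute values, and let $\eta\downarrow0$. Dominated convergence on the left and monotone convergence on the right give (2.5). ∎

For $\lambda>M$, put $\rho_w(E)=\exp\int_Ew(t)(\lambda-t)^{-1}dt$. Lemma 2.4 with $\xi=w1_E+(1-w)1_{E'}$ gives

$$a_w(E,b)\,a_{1-w}(E',b)=\sigma_\xi(\{b\}),\qquad\rho_w(E)\,\rho_{1-w}(E')=(\lambda-m)\,G_\xi(\lambda).\tag{2.6}$$

In particular, we have the Hölder-type inequality

$$\sum_ba_w(E,b)\,a_{1-w}(E',b)\le1.\tag{2.7}$$

Fix $b_1<\dots<b_d$ in $\Delta$ and let $\Pi=\prod_{j=1}^{d-1}(b_j,b_{j+1})$. For $\mu\in\overline\Pi$, put $E_\mu=[m,b_1]\cup\bigcup_j[\mu_j,b_{j+1}]$. For $\xi=1_{E_\mu}$, the function (2.4) is

$$G_\mu(z)=\frac{\prod_j(z-\mu_j)}{\prod_i(z-b_i)}=\sum_{i=1}^d\frac{s_i(\mu)}{z-b_i}.\tag{2.8}$$

The map $\mu\mapsto s(\mu)$ is a diffeomorphism of $\Pi$ onto the simplex $\Sigma=\{s:s_i>0,\ \sum s_i=1\}$, since for $s\in\Sigma$ the last sum has one simple zero in each gap. Write $a_i^w(\mu)=a_w(E_\mu,b_i)$, that is,

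$$a_i^w(\mu)=\exp\Big(-\sum_{j<i}\int_{b_j}^{\mu_j}\frac{w(t)\,dt}{b_i-t}-\sum_{j\ge i}\int_{\mu_j}^{b_{j+1}}\frac{w(t)\,dt}{t-b_i}\Big).$$

These functions are continuous on $\overline\Pi$, and are positive and locally Lipschitz on $\Pi$. They satisfy

$$a_i^wa_i^{1-w}=s_i,\qquad\partial_j\log a_i^w=\frac{w(\mu_j)}{\mu_j-b_i}\ \text{ a.e.},\qquad a_i^w(\mu^i)=1,\tag{2.9}$$

where $\mu^i=(b_1,\dots,b_{i-1},b_{i+1},\dots,b_d)$. If $w\equiv1/p$, then $a_{1-w}(E,b)=\sigma_{1_E}(\{b\})^{1-1/p}$, with $0^0=1$. Every probability vector on $b_1,\dots,b_d$ occurs in (2.8), so $\|\cdot\|_w$ is then indeed the $\ell_p$ norm.

**Lemma 2.5.** *Let $x$ take the values $x_i>0$ at $b_i$ and vanish elsewhere. Then there is $\mu\in\overline\Pi$ such that, with $c=\|x\|_w$,*

$$x_i\le c\,a_i^w(\mu),\qquad x_i\,a_i^{1-w}(\mu)=c\,s_i(\mu),\qquad i=1,\dots,d.\tag{2.10}$$

*Proof.* Identify $\Pi$ with $\Sigma$. For $0<\epsilon<1$, put $\theta_i=(a_i^{1-w})^{1-\epsilon}$, so that $s_i^{1-\epsilon}\le\theta_i\le1$. Choose $\eta>0$ with $\eta^\epsilon\le\min_ix_i/\sum_kx_k$. The continuous map

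$$s\mapsto\Big(x_i\theta_i(s)\Big/\sum_kx_k\theta_k(s)\Big)_i$$

preserves the nonempty compact convex set $\{s\in\Sigma:\min_is_i\ge\eta\}$. By Brouwer's theorem, there is a point at which $x_i\theta_i=c_\epsilon s_i$ for all $i$, with $c_\epsilon\le\sum_kx_k$. At that point, $x_i=c_\epsilon a_i^w(a_i^{1-w})^\epsilon\le c_\epsilon a_i^w$.

Letting $\epsilon\to0$ along a subsequence gives (2.10) for some $c\ge0$. The inequality in (2.10), together with (2.7), shows that $\|x\|_w\le c$. The equality shows that $\|x\|_w\ge c$. ∎

The next lemma is Lozanovskii's factorization [9] together with a regularity estimate. It lets us differentiate even when the norm is not smooth.

**Lemma 2.6.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$. For each $s\in\Sigma$, there is a unique pair $x,x^*$ with positive coordinates such that $\|x\|=1$, $x^*\in\partial\|x\|$ and $x_ix_i^*=s_i$. The function $u(s)=(\log x_i)_i$ is locally Lipschitz. Along smooth curves in $\Sigma$, almost everywhere,*

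$$\sum_is_i\Big(\dot u_i-\frac{\dot s_i}{2s_i}\Big)^2\le\frac14\sum_i\frac{\dot s_i^2}{s_i}.\tag{2.11}$$

*Proof.* Let $x$ maximize $\sum s_i\log x_i$ over the positive vectors of the unit ball. The first-order condition says that $x^*=(s_i/x_i)_i$ belongs to $\partial\|x\|$.

Take any two such pairs, belonging to $s$ and $s'$, and put $h_i=\log(x_i'/x_i)$ and $k_i=\log(s_i'/s_i)$. Evaluating each functional at the other vector gives $\sum s_ie^{h_i}\le1$ and $\sum s_i'e^{-h_i}\le1$. Since $t^2\le4\sinh^2(t/2)$, it follows that

$$\sum_i\sqrt{s_is_i'}\,\Big(h_i-\frac{k_i}2\Big)^2\le\sum_i\Big(\sqrt{s_i}\,e^{h_i/2}-\sqrt{s_i'}\,e^{-h_i/2}\Big)^2\le\sum_i\Big(\sqrt{s_i}-\sqrt{s_i'}\Big)^2.$$

This proves uniqueness, the Lipschitz property and (2.11). ∎

The last two lemmas are needed only in Section 4.

**Lemma 2.7** (see [4, 5]). *Let $U$ be a nonexpansive mapping of a Banach space into itself with $F(U)\ne\emptyset$. If $0<\theta<1$ and $x_{n+1}=\theta x_n+(1-\theta)Ux_n$, then*

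$$\|x_{n+1}-Ux_{n+1}\|\le\frac{2\operatorname{dist}(x_1,F(U))}{\sqrt{\pi n\theta(1-\theta)}},\quad\forall n\ge1.$$

**Lemma 2.8** (see [14]). *Let $X$ be uniformly convex and uniformly smooth, with duality mapping $J$. Let $S_n:X\to X$ be nonexpansive, with $\sum_n\sup_{x\in C}\|S_{n+1}x-S_nx\|<\infty$ for every bounded set $C$. Suppose that their pointwise limit $S$ satisfies $F(S)=\bigcap_nF(S_n)\ne\emptyset$. Let $\epsilon_n\in(0,1)$ satisfy*

$$\epsilon_n\to0,\qquad\sum_n\epsilon_n=\infty,\qquad\sum_n|\epsilon_{n+1}-\epsilon_n|<\infty.\tag{2.12}$$

*Then $x_{n+1}=\epsilon_nu+(1-\epsilon_n)S_nx_n$ converges strongly to the unique $\hat x\in F(S)$ such that $\langle\hat x-u,J(x-\hat x)\rangle\ge0$ for all $x\in F(S)$.*

In [14] the starting point is $x_1=u$. Every other starting point gives the same limit, because $\prod_n(1-\epsilon_n)=0$.

## 3. Main Results

We can now state the characterization.

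**Theorem 3.1.** *Let $X$ be a real Banach space and let $B$ be an operator on $X$ satisfying* (H). *The following conditions are equivalent.*

1. *$B$ is admissible.*
2. *For every $\delta>0$ with $\delta\|B\|<1$, there is an equivalent norm $V$ such that $\delta B+(I-\delta B)T$ is $V$-nonexpansive for every nonexpansive $T$.*
3. *The eigenvectors of $B$ span a dense subspace, and the eigenvalues are nonnegative. Moreover, if $\Delta=[m,M]$ is the smallest closed interval containing the eigenvalues, there is a measurable $w:\Delta\to[0,1]$ such that, for all finite sums of vectors $v_b\in\ker(B-bI)$,*

$$\Big\|\sum_bv_b\Big\|=\big\|(\|v_b\|)_b\big\|_w.\tag{3.1}$$

*When these conditions hold, $w$ is unique up to a null set. The norm in* (2) *can be chosen to be adapted also to $\delta(B-mI)/(1-\delta m)$ and to satisfy*

$$\|x\|\le V(x)\le K\|x\|,\qquad K=\frac{1-\delta m}{1-\delta M}.\tag{3.2}$$

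*When they fail, for every sufficiently small $\delta>0$ some finite family of linear nonexpansive mappings gives an exponentially growing orbit of* (1.4).

*Proof.* Condition (2) implies (1), since $V(x_n-z)$ is nonincreasing for every common fixed point $z$. For the same reason, if (1) fails, then $\delta B$ has no adapted norm for all small $\delta>0$, and Lemma 2.1(3) gives the last assertion. We divide the rest of the proof into five steps.

*Step 1. Condition (3) implies (2), with the stated properties of $V$.*

Put $\lambda=1/\delta>M$. On finitely supported functions, define the norm

$$\Phi(x)=\sup_{E'}\frac{\lambda-m}{\rho_{1-w}(E')}\sum_b\frac{a_{1-w}(E',b)\,|x(b)|}{\lambda-b}.\tag{3.3}$$

Let $x\ge0$ be nonzero, let $c=\|x\|_w$, and let $E=E_\mu$ be given by Lemma 2.5. For any $E'$, put $\xi=w1_E+(1-w)1_{E'}$. By (2.6) and (2.10),

$$a_{1-w}(E',b)\,x(b)\le c\,\sigma_\xi(\{b\}),\quad\forall b\in\Delta.\tag{3.4}$$

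Hence the sum in (3.3) is at most $cG_\xi(\lambda)$. Equality holds for $E'=E$, by (2.8) and (2.10). Using (2.6) again, we obtain

$$\Phi(x)=c\,\rho_w(E),\qquad1\le\rho_w(E)\le\frac{\lambda-m}{\lambda-M}=K.\tag{3.5}$$

Now let $y\ge0$ with $\|y\|_w\le c$, let $\theta\le m$, and put

$$z(b)=\frac{(b-\theta)x(b)+(\lambda-b)y(b)}{\lambda-\theta}.$$

From (3.4) and (1.6), we have

$$(\lambda-\theta)\sum_b\frac{a_{1-w}(E',b)\,z(b)}{\lambda-b}\le c\int_\Delta\frac{t-\theta}{\lambda-t}\,d\sigma_\xi(t)+c=c\,(\lambda-\theta)\,G_\xi(\lambda).$$

Therefore $\Phi(z)\le c\rho_w(E)=\Phi(x)$.

Set $V(\sum v_b)=\Phi\big((\|v_b\|)_b\big)$. By (3.1) and (3.5), $V$ extends to a norm on $X$ satisfying (3.2). Since $\Phi(x)$ is monotone in $|x|$, the inequality just proved and the triangle inequality in each eigenspace give (2.1) for $D=(B-\theta I)/(\lambda-\theta)$ on the span of the eigenvectors. By density, (2.1) follows on $X$, first when $\|y\|<\|x\|$ and then by continuity. The choices $\theta=0$ and $\theta=m$, together with Lemma 2.1(1), finish this step.

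From now on, assume (1). By Lemma 2.1(3), there is an unbounded set $\Lambda\subset(2\|B\|,\infty)$ such that $B/\lambda$ has an adapted norm $V_\lambda$ for each $\lambda\in\Lambda$.

*Step 2. The eigenvectors span a dense subspace, and the eigenvalues are nonnegative. If $e_1,\dots,e_d$ are unit eigenvectors with eigenvalues $b_1<\dots<b_d$, then*

$$|x_i|\le\Big\|\sum_kx_ke_k\Big\|,\qquad i=1,\dots,d.\tag{3.6}$$

Suppose that $B$ is not diagonalizable over $\mathbb R$ on some finite-dimensional invariant subspace. Then it has an invariant plane carrying either nonreal eigenvalues or a Jordan block. This contradicts Lemmas 2.1(2) and 2.3, so density follows from (H). If $Bx=bx$ with $x\neq0$, then (2.1) with $y=-x$ gives $|2b/\lambda-1|\le1$. Hence $b\ge0$.

Let $i\ne k$ and let $Z$ be spanned by some of the $e_l$ with $l\ne i,k$. Lemma 2.3, applied to the plane $(Z+\mathbb Re_i+\mathbb Re_k)/Z$, gives

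$$\operatorname{dist}(e_i,Z+\mathbb Re_k)=\operatorname{dist}(e_i,Z).$$

Starting from $Z=\{0\}$ and adding one vector at a time, we obtain (3.6).

*Step 3. Let $d\ge2$, identify the span of $e_1,\dots,e_d$ with $\mathbb R^d$, and let $x(\mu),x^*(\mu)$ be the pair that Lemma 2.6 assigns to $s(\mu)$. There is a measurable $w:[b_1,b_d]\to[0,1]$ such that*

$$x_i(\mu)=a_i^w(\mu),\qquad x_i^*(\mu)=a_i^{1-w}(\mu),\quad\forall\mu\in\Pi.\tag{3.7}$$

Write $(f,g)_s=\sum_is_if_ig_i$ and $\mathbf 1=(1,\dots,1)$, and put

$$g_j=\partial_j\log s=\Big(\frac1{\mu_j-b_i}\Big)_{i=1}^d,\qquad j=1,\dots,d-1.$$

Since $G_\mu(\mu_j)=0$, partial fractions show that $\mathbf 1,g_1,\dots,g_{d-1}$ is an orthogonal basis for $(\cdot,\cdot)_s$. Fix $\lambda\in\Lambda$ and let $u=\log x$. Lemma 2.2, applied along coordinate lines, gives almost everywhere

$$\sum_is_i\,\partial_ku_i=0,\qquad\sum_i\tilde s_i\,\partial_ku_i=\partial_k\log V_\lambda(x),\qquad\tilde s_i:=\frac{s_i}{(\lambda-b_i)G_\mu(\lambda)}.\tag{3.8}$$

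By (2.8), $\partial_j\log\tilde s_i=(\mu_j-b_i)^{-1}+(\lambda-\mu_j)^{-1}$, that is,

$$\partial_j\tilde s_i=\frac{\partial_js_i}{(\lambda-\mu_j)G_\mu(\lambda)}.$$

Differentiate both equations of (3.8) with respect to $\mu_j$ in the sense of distributions, and antisymmetrize in $j,k$. This is legitimate because $s$ and $\tilde s$ are smooth. The second derivatives cancel. For $H_{jk}=(g_j,\partial_ku)_s$, we are left with

$$H_{jk}=H_{kj},\qquad\frac{H_{jk}}{\lambda-\mu_j}=\frac{H_{kj}}{\lambda-\mu_k}\quad\text{a.e.}$$

Thus $H_{jk}=0$ for $j\ne k$. Since also $(\mathbf 1,\partial_ku)_s=0$, we have

$$\partial_ku=w_k\,g_k\tag{3.9}$$

for measurable scalar functions $w_k$ on $\Pi$. By (2.11), $(w_k-\frac12)^2\le\frac14$, so $0\le w_k\le1$.

The vector $g_k$ depends only on $\mu_k$. Hence, for $j\ne k$, (3.9) gives $(\partial_jw_k)g_k=(\partial_kw_j)g_j$ as distributions. Taking the $(\cdot,\cdot)_s$ product with $g_k$ yields $\partial_jw_k=0$. Since $\Pi$ is a box, $w_k$ is almost everywhere a function of $\mu_k$ alone. Call this function $w$ on $(b_k,b_{k+1})$.

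Comparing (3.9) with (2.9), we get $x_i=c_ia_i^w$ and $x_i^*=c_i^{-1}a_i^{1-w}$ for constants $c_i>0$. Now $x_i\le1$ by (3.6), and $x_i^*\le\|e_i\|=1$. Letting $\mu\to\mu^i$ gives $c_i=1$, which proves (3.7).

*Step 4. The function $w$ does not depend on the choice of eigenvalues and unit eigenvectors.*

On an eigenspace, the operator $R$ of Lemma 2.2 is scalar. Applying (2.3) in planes, we see that $V_\lambda$ takes a constant value $\kappa_\lambda(b)$ on the unit sphere of $\ker(B-bI)$.

In the setting of Step 3, (3.8) and (3.9) give

$$\partial_k\log V_\lambda(x(\mu))=\frac{w(\mu_k)}{G_\mu(\lambda)}\sum_i\frac{s_i}{(\lambda-b_i)(\mu_k-b_i)}=-\frac{w(\mu_k)}{\lambda-\mu_k}.\tag{3.10}$$

Extend $x$ continuously to $\overline\Pi$ by (3.7). The unit vector $x(\mu^i)$ has $i$th coordinate $1$. By (3.6), the segment from $x(\mu^i)$ to $e_i$ lies in the unit sphere, and the $i$th coordinate functional $e_i^*$ is a subgradient along it. On this segment $\langle R\dot x,e_i^*\rangle=0$, so Lemma 2.2 gives $V_\lambda(x(\mu^i))=\kappa_\lambda(b_i)$. Integrating (3.10), we conclude that

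$$\int_{b_i}^{b_k}\frac{w(t)}{\lambda-t}\,dt=\log\frac{\kappa_\lambda(b_k)}{\kappa_\lambda(b_i)},\qquad i<k.\tag{3.11}$$

By (3.7), $w$ is independent of $\lambda$, so (3.11) holds for every $\lambda\in\Lambda$. By (U), the restriction of $w$ to $[b_i,b_k]$ is determined by $b_i$ and $b_k$ alone. In particular, it is unchanged if we replace the eigenvectors, change their signs, or add eigenvalues. Exhausting the interior of $\Delta$ by countably many such intervals, we obtain one function $w$ on $\Delta$.

*Step 5. Formula (3.1) holds, and $w$ is unique.*

Sums with at most one term are trivial. Let $v=\sum x_ie_i$ with $x_i>0$ and $d\ge2$, and choose $\mu$ and $c=\|x\|_w$ as in Lemma 2.5. By Steps 3 and 4, all the vectors $\sum\pm a_i^w(\mu)e_i$ have norm one. By (2.10), their convex hull contains $v/c$, so $\|v\|\le c$. The functional $(a_i^{1-w}(\mu))_i$ has norm one on the span of the $e_i$ and takes the value $c$ at $v$. Hence $\|v\|=c$.

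Finally, suppose that (3.1) holds for some $w$, and take unit eigenvectors for any two eigenvalues $b_1<b_2$. By (1.6), (2.7) and (2.9), the pair $a^w(\mu),a^{1-w}(\mu)$ is the unique pair of Lemma 2.6 in their span. Thus (2.9) determines $w$ on $(b_1,b_2)$ from the norm of that plane. ∎

With two eigenvalues, the norms (1.6) account for all absolute sums.

**Corollary 3.2.** *Let $P\ne0,I$ be a bounded projection on $X$ and let $B=b_1P+b_2(I-P)$, where $0\le b_1<b_2$. Then $B$ is admissible if and only if $\|x\|$ depends only on $\|Px\|$ and $\|x-Px\|$.*

*Proof.* Necessity follows from (3.1). Conversely, the norm on the span of unit eigenvectors $e_1,e_2$ does not depend on their choice. In particular, it is invariant under sign changes, so (3.6) holds. Step 3 uses an adapted norm only to treat pairs $j\ne k$, and there are none when $d=2$. Thus Steps 3 and 5 give (3.1). ∎

For fixed $0\le b_1<\dots<b_d$ with $d\ge2$, the norms on $\mathbb R^d$ with $\|e_i\|=1$ for which $\operatorname{diag}(b_i)$ is admissible correspond bijectively to the functions $w$, modulo null sets. Requiring sufficiently many admissible weights at once leaves only the constant exponents.

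**Corollary 3.3.** *Let $d\ge3$ and let $\|\cdot\|$ be a norm on $\mathbb R^d$ with $\|e_i\|=1$ for all $i$. It is an $\ell_p$ norm, $1\le p\le\infty$, if and only if the admissible diagonal matrices with distinct diagonal entries span all diagonal matrices. In particular, a permutation invariant norm for which one such matrix is admissible is an $\ell_p$ norm.*

*Proof.* For an $\ell_p$ norm, every nonnegative diagonal matrix satisfies (3.1).

Conversely, fix a finite spanning set of admissible matrices of the stated kind. The function $u(s)$ of Lemma 2.6 depends only on the norm. For almost every $s$, its derivative defines an operator $W:\dot s/s\mapsto\dot u$ on the $(\cdot,\cdot)_s$-orthogonal complement $\mathbf 1^\perp$. Let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$.

For each $B$ in the spanning set, we have $Bg_j=\mu_jg_j-\mathbf 1$. By (3.9), the $g_j$ form an orthogonal basis of common eigenvectors of $W$ and $QB$. Hence $W$ is self-adjoint and, by linearity, commutes with $QB$ on $\mathbf 1^\perp$ for every diagonal $B$.

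Taking for $B$ the coordinate projections, we see that each $Qe_i$ is an eigenvector of $W$. Since $(Qe_i,Qe_k)_s=-s_is_k\ne0$ for $i\ne k$, the eigenvalues coincide, and $W$ is scalar. Thus, for any one matrix of the spanning set, $w(\mu_1)=\dots=w(\mu_{d-1})$ for almost every $\mu\in\Pi$. As $d\ge3$, $w$ is constant.

For the last assertion, note that the permutations of a nonconstant vector with nonzero sum span $\mathbb R^d$. ∎

**Example 3.4.** Let $0\le b_1<b_2<b_3$, and take $w=1$ on $(b_1,b_2)$ and $w=0$ on $(b_2,b_3)$. Then

$$a^{1-w}(\mu)=\Big(\frac{\mu_2-b_1}{b_3-b_1},\ \frac{\mu_2-b_2}{b_3-b_2},\ \frac{b_3-\mu_2}{b_3-b_2}\Big).$$

This is affine in $\mu_2$, so Lemma 2.5 gives

$$\|x\|_w=\max\Big\{|x_1|+|x_2|,\ \frac{b_2-b_1}{b_3-b_1}|x_1|+|x_3|\Big\}.$$

Now equip $\mathbb R^3$ with the norm $\max\{|x_1|+|x_2|,\frac12|x_1|+|x_3|\}$. It is $\ell_1$ on the first two coordinates and $\ell_\infty$ on the last two, so Step 5 forces the above $w$ whenever $\operatorname{diag}(b_1,b_2,b_3)$ is admissible. Hence this matrix is admissible exactly when $b_1,b_2,b_3$ form an arithmetic progression. For instance, $\operatorname{diag}(1,2,3)$ is admissible and $\operatorname{diag}(1,2,4)$ is not.

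**Remark 3.5.** Let $\phi$ be a $C^2$ norm on $\mathbb R^3$ and let $B$ be diagonal and admissible. Lemma 2.2 says that the form $\sum_i\phi_i\,dx_i/(\lambda-b_i)$ is integrable, where subscripts on $\phi$ denote partial derivatives. Equivalently,

$$(b_2-b_3)\phi_1\phi_{23}+(b_3-b_1)\phi_2\phi_{13}+(b_1-b_2)\phi_3\phi_{12}=0.$$

This is the equation of [11], and the passage from $\phi$ to $V_\lambda$ corresponds to the local Bäcklund–Darboux transformation given there. Our argument is global, needs no smoothness, and does not use the results of [11].

Corollary 3.3 may be compared with Bohnenblust's axiomatic characterization of $L_p$ spaces [15]. A different construction of variable exponent norms, by a differential equation, is due to Talponen [16].

**Remark 3.6.** The necessity part of Theorem 3.1 uses finite families of mappings and a sequence of values of $\delta$. We do not claim that (3.1) is necessary for convergence when only a single mapping is iterated. Operators that fail (H) are not classified here.

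## 4. Applications for Fixed Point Problems

In this section, we turn Theorem 3.1 into convergence results. The first extends the rate of [4, 5] to operator weights, with a constant that depends neither on the dimension nor on $w$.

**Theorem 4.1.** *Let $B$ be admissible and satisfy* (H). *Suppose that $m>0$ and $0<\delta\|B\|<1$. Let $T:X\to X$ be nonexpansive with $F(T)\ne\emptyset$, and let $x_{n+1}=\delta Bx_n+(I-\delta B)Tx_n$. Then, with $K$ as in* (3.2),

$$\|x_{n+1}-Tx_{n+1}\|\le\frac{2K^2\operatorname{dist}(x_1,F(T))}{\sqrt{\pi n\,\delta m(1-\delta m)}},\quad\forall n\ge1.\tag{4.1}$$

*If $\dim X<\infty$, then $\{x_n\}$ converges to a fixed point of $T$.*

*Proof.* Put $D=\delta(B-mI)/(1-\delta m)$ and $U=D+(I-D)T$. By Theorem 3.1, $U$ is $V$-nonexpansive. Moreover,

$$x_{n+1}=\delta m\,x_n+(1-\delta m)Ux_n,\qquad I-T=(I-D)^{-1}(I-U).$$

By (3.1), $\|(I-D)^{-1}\|\le K$. So (4.1) follows from Lemma 2.7 in the norm $V$ and from (3.2).

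In finite dimension, the bounded sequence $\{x_n\}$ has a cluster point $z$, and $z\in F(T)$ by (4.1). Since $V(x_n-z)$ is nonincreasing, $x_n\to z$. ∎

Next, we treat a scheme of the form (1.3) with $A=I$ and a constant anchor $u$. We keep the device used in [6] for an infinite family. Let $1=\alpha_0>\alpha_1>\dots>0$ and $\delta_n=(1-\epsilon_n)\delta$, and define

$$\begin{aligned}z_n&=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_ix_n,\\ x_{n+1}&=\epsilon_nu+\delta_nBx_n+(I-\delta_nB-\epsilon_nI)z_n,\quad\forall n\ge1.\end{aligned}\tag{4.2}$$

**Theorem 4.2.** *Let $X$ be uniformly convex and uniformly smooth, let $B$ be admissible and satisfy* (H), *and let $\delta>0$ with $\delta\|B\|<1$. Let $T_i:X\to X$ be nonexpansive with $\Omega=\bigcap_{i\ge1}F(T_i)\ne\emptyset$, and let $\epsilon_n\in(0,1)$ satisfy* (2.12). *Then, for all $u,x_1\in X$, the sequence* (4.2) *converges strongly to the unique solution $\hat x\in\Omega$ of the variational inequality*

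$$\big\langle(I-\delta B)^{-1}(\hat x-u),\,J(x-\hat x)\big\rangle\ge0,\quad\forall x\in\Omega.\tag{4.3}$$

*Proof.* Let $V$ be adapted to $\delta B$. By (2.2), its duality mapping $J_V$ is single-valued, and $J_Vx$ is a positive multiple of $((I-\delta B)^{-1})^*Jx$. Thus, on the unit sphere of $V$, it is a composition of $J$, a linear isomorphism and two radial projections. A space is uniformly convex and uniformly smooth exactly when its duality mapping is a uniform homeomorphism between the unit spheres. Hence $(X,V)$ has both properties.

Write $z_n=Z_nx_n$ and put $S_n=\delta B+(I-\delta B)Z_n$. These mappings are $V$-nonexpansive, and (4.2) reads $x_{n+1}=\epsilon_nu+(1-\epsilon_n)S_nx_n$. Also,

$$S_{n+1}-S_n=(\alpha_n-\alpha_{n+1})(I-\delta B)(T_{n+1}-I).$$

Since $\Omega\ne\emptyset$, the suprema of these differences over any bounded set are summable.

By strict convexity, a finite or countable convex combination, with positive coefficients, of nonexpansive mappings having a common fixed point has only their common fixed points [17]. Hence $F(S_n)=\bigcap_{i\le n}F(T_i)$ and $F(\lim_nS_n)=\Omega$. Lemma 2.8 applies in $(X,V)$, and the description of $J_V$ turns its variational inequality into (4.3). ∎

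## References

[1] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[2] M. A. Krasnosel'skii, "Two remarks on the method of successive approximations," *Uspekhi Matematicheskikh Nauk*, vol. 10, pp. 123–127, 1955.

[3] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proceedings of the American Mathematical Society*, vol. 59, pp. 65–71, 1976.

[4] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," *Lecture Notes in Pure and Applied Mathematics*, vol. 178, pp. 51–81, 1996.

[5] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[6] S. Wang and B. Guo, "Strong convergence of a new iterative method for infinite family of generalized equilibrium and fixed-point problems of nonexpansive mappings in Hilbert spaces," *Fixed Point Theory and Applications*, 2011.

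[7] P. L. Combettes and B. C. Vũ, "Variable metric forward–backward splitting with applications to monotone inclusions in duality," *Optimization*, vol. 63, pp. 1289–1318, 2014.

[8] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[9] G. Ya. Lozanovskii, "On some Banach lattices," *Siberian Mathematical Journal*, vol. 10, pp. 419–431, 1969.

[10] S. Kerov, "Interlacing measures," *American Mathematical Society Translations, Series 2*, vol. 181, pp. 35–83, 1998.

[11] I. Zakharevich, "Nonlinear wave equation, nonlinear Riemann problem, and the twistor transform of Veronese webs," arXiv:math-ph/0006001, 2000.

[12] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, vol. 22, pp. 379–381, 1960.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

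[15] H. F. Bohnenblust, "An axiomatic characterization of $L_p$-spaces," *Duke Mathematical Journal*, vol. 6, pp. 627–640, 1940.

[16] J. Talponen, "ODE to $L^p$ norms," arXiv:1402.0528, 2014.

[17] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.
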